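# Minimax Counterfactual Imputation without Overlap for Nonlinear Factor Panels with Bounded Adoption Hazards

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how accurately, and for how long after adoption, untreated outcomes can be imputed in the nonlinear factor model of Zhou, Han and Yu when the factors follow an arbitrary bounded path. We assume Hölder-smooth loading and covariate functions, and independent units with martingale noise of bounded variance. We also assume an adoption hazard of at most $1/L$, given the whole factor path and the unit's own history. We do not assume overlap, stationarity or pervasiveness.

Take $N$ units, $T\ge L\ge2$ periods, $K$ factors with smoothness $\beta$, and $P\ge1$ possibly time-varying covariates with smoothness $\gamma$. For small $\delta$ and $h\le T/2$, the minimax expected share of units whose counterfactual mean $h$ periods after adoption is missed by more than $\delta$ is, up to constants,

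$$\min\Big\{1,\ \frac{(h+\delta^{-2})\,\delta^{-K/\beta}}{L}+\frac{T\,\delta^{-2-P/\gamma}}{NL}\Big\}.$$

A single, exponential-time estimator attains this bound for all $\delta$. When $N$ is large enough, static unit-specific effects can be estimated at rate $L^{-\beta/(2\beta+K)}$, which is optimal up to a logarithmic factor. Without covariates, with $N\ge T\asymp L$ and independent sub-Gaussian noise, a polynomial-time spectral estimator attains the optimal accuracy at any small fixed error share, up to logarithms.

## 1 Introduction

Factor-model methods for causal panels learn how each unit responds to common factors before treatment, and then apply that response after treatment. Zhou, Han and Yu (2025), building on Xiu and Shen (2024), let the response be an unknown smooth function specific to each unit, and add nonparametric covariate effects.

This flexibility makes extrapolation the central difficulty. A smooth response cannot be learned at factor values that the unit never met while untreated. Their theorem concerns a four-block design with pervasive factors, and its proof treats pre- and post-treatment periods as draws from a common distribution. The applications that motivate the model look different. Epidemics and economies trend, policies are adopted at many dates, and adoption responds to recent outcomes. It has not been known what can be learned in that setting.

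We show that unpredictable timing can take the place of overlap. A path in a bounded set can enter unfamiliar territory only so often. If no adoption date is too likely, few units adopt just before such an episode. The cost is a limit on how far past adoption one can impute, and we determine this limit up to constants. Our contributions are as follows, under the assumptions stated in Section 2.3.

- **A general completion theorem.** For any class of bounded mean matrices, the imputation error $h$ periods after adoption is controlled by metric entropy alone, for $h+1\le L/2$ (Theorem 1). The hazard may depend on latent heterogeneity, future factors and the unit's lagged outcomes. It is never estimated.
- **The minimax rate at each horizon.** For the nonlinear factor model with covariates, our upper and lower bounds agree up to constants, jointly in $(N,T,L,h,\delta)$ (Theorem 2). Horizon and noise enter additively, as $h+\delta^{-2}$. Observing the factors would not improve the rate.
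- **Unit-specific effects.** Additivity leaves a window after adoption that is just long enough to average out the noise. This gives the rate of Stone (1982) for static unit-specific effects when $N$ is large enough. That rate is optimal up to a logarithmic factor (Theorem 3).
- **A fast estimator for wide panels.** For $L\asymp T$ and independent sub-Gaussian noise, principal components followed by ridge regression satisfies a bound with no condition on factor strength (Theorem 4).

**Related Work.** **(a) Causal matrix completion.** Linear factor methods include Xu (2017), Athey et al. (2021), Bai and Ng (2021), Yan and Wainwright (2024), and Bordino, Berrett and Klopp (2026). The sharp guarantees in this literature require sufficiently strong factors and well-conditioned pre-treatment blocks.

Nonlinear models are studied by Feng (2020, 2023), Athey and Imbens (2025), Deaner, Hsiang and Zeleneev (2026), and Zhang (2026), who also allows selection on lagged outcomes. These papers index units by a finite-dimensional latent variable that outcome histories reveal. Several use this structure, with overlap, to obtain root-$N$ inference on pooled effects. Here each unit has its own unrestricted smooth function, and its history need not determine that function. Neither set of results implies the other.

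**(b) Random timing and online learning.** Random adoption dates underlie Athey and Imbens (2022) and Shaikh and Toulis (2021). The closest work is Chen (2023), to whom we owe the idea that timing with bounded probabilities turns an online guarantee into a counterfactual one. He bounds the one-step-ahead regret of synthetic control for one treated unit, relative to the best weighted average of controls; see also Viviano and Bradic (2023). We estimate the counterfactual mean itself, at every horizon, in a latent nonparametric model whose controls drop out over time.

Online nonparametric regression with observed covariates is studied by Rakhlin and Sridharan (2014). Joulani, György and Szepesvári (2013) showed that delay can cost additively in stochastic online problems. Other borrowed tools are credited where they are used.

## 2 Methodology

### 2.1 Problem Setup

**Model.** Write $[n]=\{1,\dots,n\}$. Unit $i\in[N]$ adopts an irreversible treatment at date $A_i\in[T]\cup\{\infty\}$, and $W_{it}=\mathbf 1\{t\ge A_i\}$. We observe $W_{it}$, covariates $X_{it}$, and

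$$Y_{it}=M_{it}+\tau_{it}W_{it}+\varepsilon_{it},\qquad M_{it}=\phi_i(F_t)+g_t(X_{it}).\tag{1}$$

The factors $F_t$ and the functions $\phi_i,g_t$ are unknown. We condition on them and on the covariates, so $M$ is a fixed matrix. The effects $\tau_{it}$ are unrestricted except in Theorem 3. Zhou, Han and Yu's main model is the case $X_{it}=X_i$ and $\tau_{it}=\tau_i$.

**Target.** At horizon $h\ge0$ we impute $M_{i,A_i+h}$. The error share of an estimator is

$$R_h(\widehat M,\delta)=\frac1N\sum_{i=1}^N\mathbb P\big(A_i+h\le T,\ |\widehat M_{i,A_i+h}-M_{i,A_i+h}|>\delta\big).$$

Its mean squared error is $\mathrm{MSE}_h(\widehat M)=\int_0^\infty2\delta R_h(\widehat M,\delta)\,d\delta$. Dividing either by the expected share of units that reach horizon $h$ gives the corresponding quantity per treated unit.

**Challenges.** A good fit on untreated cells does not control the error just beyond them. Online prediction does control it, but two losses must be avoided. The usual reduction for delayed feedback multiplies the cost of noise by $h+1$. The usual squared-error analysis accumulates approximation error over all $T$ periods, although only $L$ of them may matter.

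We therefore count errors larger than a threshold, and give denoising and extrapolation to two separate learners.

### 2.2 Sequential Median Imputation

Let $\mathcal M\subset[-1,1]^{N\times T}$ be a known class containing $M$. For $S\subset[T]$, a *$\delta$-net on $S$* is a subset of $[-1,1]^{N\times S}$ that approximates every member of $\mathcal M$ entrywise within $\delta$ on the columns $S$. Let $\mathcal E(\delta,S)$ be the logarithm of the smallest size of such a net. Split the dates into the classes

$$S_r=\{t\in[T]:t\equiv r \bmod (h+1)\},\qquad r=0,\dots,h.$$

#### 2.2.1 Imputation at one resolution

**Denoising.** Suppose each candidate $\theta$ has weight $\mu(\theta)$ and proposes a value $v(\theta)$ for an observation $y$ with variance at most $\sigma^2$. Let $\chi$ be clipping to $[-\frac12,\frac12]$ and let $\eta=\delta/\{2(\delta^2+\sigma^2)\}$. Define

$$\psi(v,v',y)=\mathbf 1\{|v-v'|>6\delta\}\;\chi\Big(\eta\,\mathrm{sgn}(v-v')\big(y-\tfrac{v+v'}2\big)\Big).$$

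After seeing $y$, update all weights simultaneously by

$$\mu(\theta)\leftarrow\mu(\theta)\Big\{1+\sum_{\theta'}\mu(\theta')\,\psi\big(v(\theta),v(\theta'),y\big)\Big\}.\tag{2}$$

Since $\psi$ is antisymmetric in $(v,v')$ and bounded by $\frac12$, the weights remain a probability vector. Candidates that nearly agree are not compared, so approximation error does not accumulate. The rule combines robust pairwise tests (Birgé, 2006; Baraud and Birgé, 2020), linear multiplicative updates (Cesa-Bianchi, Mansour and Stoltz, 2007), and truncation in the style of Catoni (2012).

**Extrapolation.** The denoised values serve as labels for the weighted majority algorithm (Littlestone and Warmuth, 1994). We run one copy on each $S_r$, as in Weinberger and Ordentlich (2002). Only this second learner is duplicated, so the cost of noise is paid once.

> **Algorithm 1 (resolution $\delta$, horizon $h$).**
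>
> 1. Put uniform weights $\mu$ on a smallest $\delta$-net on $[T]$. For each $r$, put uniform weights $\nu_r$ on a smallest $\delta$-net on $S_r$.
> 2. For $i=1,\dots,N$, carry out steps 3 and 4.
> 3. For each untreated date $t$ of unit $i$ in increasing order, with $t\in S_r$:
>    - let $Z_{it}$ be the $\mu$-median of $\theta_{it}$;
>    - apply (2) with $y=Y_{it}$, $v(\theta)=\theta_{it}$ and $\sigma^2=1$;
>    - halve $\nu_r(\theta)$ for every $\theta$ with $|\theta_{it}-Z_{it}|>8\delta$.
> 4. If $t=A_i+h\le T$, with $t\in S_r$, output the $\nu_r$-median of $\theta_{it}$ as $\widehat M^{\delta}_{it}$.

When a median is not unique we take the smallest.

#### 2.2.2 Combining resolutions

Run Algorithm 1 at $\delta_j=2^{-j}$ for $0\le j\le J=\lceil\log_2(NT)\rceil$. For a given target cell, call the outputs $\widehat m_j$. Set $\widetilde m_0=\widehat m_0$, and let $\widetilde m_j$ be the point of $[\widetilde m_{j-1}-45\delta_j,\ \widetilde m_{j-1}+45\delta_j]$ nearest to $\widehat m_j$. This comparison across scales is in the spirit of Lepski (1991).

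The estimate $\widehat M$ at that cell is $\widetilde m_J\in[-1,1]$. It uses neither $L$ nor any treated outcome.

#### 2.2.3 Unit-specific effects

Fix a resolution $\delta$ and a window length $w$. Let a bar denote a window mean, as in $\bar Y_{is}=w^{-1}\sum_{t=s}^{s+w-1}Y_{it}$ for $s\le T-w+1$.

For each residue modulo $w$, start from uniform weights on a smallest $\delta$-net on $[T]$. Visit the windows $(i,s)$ with $s$ in that residue class, ordered by unit and then by date. At each window, first record the median $\widehat v_{is}$ of $\bar\theta_{is}$. If the window is entirely untreated, then apply (2) with $y=\bar Y_{is}$, $v(\theta)=\bar\theta_{is}$ and $\sigma^2=2/w$. Finally set

$$\widehat\tau_i=\bar Y_{i,A_i}-\widehat v_{i,A_i}\quad\text{if }A_i\le T-w+1,$$

and $\widehat\tau_i=0$ otherwise.

#### 2.2.4 A spectral alternative

The next estimator is a cross-fitted ridge version of those of Xu (2017) and Bai and Ng (2021). Fix an integer $1\le d\le T/2$, and assign units to two folds by independent fair coins.

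For a unit $i$, take the outcome matrix of the never-treated units in the other fold. Form the $T\times2d$ matrix of its top $2d$ right singular vectors, completed to an orthonormal set if necessary. Call the rows $x_t^\top$. Put $V_s=T^{-1}I+\sum_{u<s}x_ux_u^\top$, and let $\widehat M^{\rm sp}_{it}$ be

$$x_t^\top V_{A_i}^{-1}\sum_{u<A_i}x_uY_{iu},$$

clipped to $[-1,1]$.

### 2.3 Theoretical Properties

Let $\mathcal C(\beta,K)$ be the ball of radius $\frac12$ in the $\beta$-Hölder space on $[0,1]^K$. Its members are bounded by $\frac12$. Let $\mathcal H_{it}=\sigma(\varepsilon_{is},W_{is}:s<t)$.

**Assumption 1 (Smoothness).** We have $\phi_i\in\mathcal C(\beta,K)$ and $g_t\in\mathcal C(\gamma,P)$, with $\beta,\gamma>0$ and $K,P\ge1$ fixed. The points $F_t\in[0,1]^K$ and $X_{it}\in[0,1]^P$ are arbitrary.

**Assumption 2 (Sequential exogeneity).** The vectors $(A_i,\varepsilon_{i1},\dots,\varepsilon_{iT})$ are independent across $i$. For all $i$ and $t$,
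$$\mathbb E[\varepsilon_{it}\mid\mathcal H_{it},W_{it}]=0,\qquad \mathbb E[\varepsilon_{it}^2\mid\mathcal H_{it},W_{it}]\le1.$$

**Assumption 3 (Bounded hazard).** For an integer $2\le L\le T$ and all $i$ and $t$,
$$\mathbb P(A_i=t\mid\mathcal H_{it})\le1/L.$$

Assumption 1 allows trends, breaks, and factors that affect only a few units. Assumption 3 says that even someone who knows $M$ cannot predict an adoption date too well. There is no lower bound on the hazard, and no never-treated group is required. For example, a hazard $T^{-1}\exp(b_{it})$ qualifies with $L\asymp T$ if $b_{it}$ is a bounded function of $M$ and the unit's past outcomes.

Constants $c,C,\delta_0$ depend only on $(\beta,\gamma,K,P)$ unless stated otherwise.

**Theorem 1 (Any class).** Let $M\in\mathcal M\subset[-1,1]^{N\times T}$. Suppose Assumptions 2–3 hold and $h+1\le L/2$. Define

$$B_h(\delta)=\frac1{NL}\Big\{\delta^{-2}\mathcal E(\delta,[T])+\sum_{r=0}^h\mathcal E(\delta,S_r)\Big\}.$$

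Then, for $0<\delta\le1$ and $0\le k\le J$,

$$R_h(\widehat M^\delta,15\delta)\le128\,B_h(\delta),\qquad R_h(\widehat M,60\delta_k)\le128\sum_{j\le k}B_h(\delta_j).$$

Our main result is that this bound is sharp for model (1). From now on $\widehat M$ is built from the class of all matrices allowed by Assumption 1 at the observed covariates. Suprema run over all covariates, parameters, effects and laws that satisfy Assumptions 1–3. Infima run over all estimators. Put

$$\Psi_h(\delta)=\frac{(h+\delta^{-2})\,\delta^{-K/\beta}}{L}+\frac{T\,\delta^{-2-P/\gamma}}{NL}.$$

**Theorem 2 (Minimax rate).** For all $N\ge1$, $2\le L\le T$, $0\le h\le T/2$ and $0<\delta\le\delta_0$,

$$c\min\{1,\Psi_h(\delta)\}\le\inf_{\widetilde M}\sup R_h(\widetilde M,\delta)\le\sup R_h(\widehat M,\delta)\le C\min\{1,\Psi_h(\delta)\}.$$

The lower bound holds even with observed factors, Gaussian noise, and adoption independent of the noise. The lower bound for the first term of $\Psi_h$ holds with $g_t\equiv0$.

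Thus uniformly consistent imputation at a horizon $h\le T/2$ is possible exactly when $(h+1)/L\to0$ and $NL/T\to\infty$. At accuracy $\delta$, the first $\delta^{-2}$ periods after adoption are as easy as the adoption period itself. Latent factors and feedback from past outcomes affect only the constant.

**Corollary 1.** In the setting of Theorem 2, if $2\beta\ne K$,

$$\inf_{\widetilde M}\sup\mathrm{MSE}_h(\widetilde M)\asymp\min\Big\{1,\ L^{-\frac{2\beta}{2\beta+K}}+\Big(\frac{NL}T\Big)^{-\frac{2\gamma}{2\gamma+P}}+\Big(\frac hL\Big)^{\min\{1,\,2\beta/K\}}\Big\},$$

and $\widehat M$ attains this rate. If $2\beta=K$, the lower bound is unchanged, and for $h\ge1$ the last term of the upper bound gains a factor $\log(2+L/h)$.

When $L\asymp T$, the first two terms are the classical rates for one loading function from $T$ observations and one covariate function from $N$ observations. The third term is the price of extrapolation.

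**Remark 1 (The four-block design).** Under Assumption 1, a fixed common adoption date permits no uniformly consistent imputation, even at $h=0$. The factor may move to a new point on that date, and the treated units' loading functions are unconstrained there. Zhou, Han and Yu avoid this through a common factor distribution, and so cover the whole post-treatment period. Their mean squared error bound contains $n/T+N/n^2$, where $n$ measures encoder size, so it is never of smaller order than $N^{1/3}T^{-2/3}$. Their setting and ours are not nested.

**Remark 2 (Unknown dimension and smoothness).** Given $Q$ candidate classes, pool their nets and give each net initial mass $1/Q$. Lemmas 1 and 2 below allow arbitrary initial weights, so each entropy in Theorem 1 increases by $\log Q$. The rate in Theorem 2 is unchanged if $\log Q\le N$. Hence $(K,\beta,\gamma)$ need only belong to a known list.

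We next turn to unit-specific effects. Let

$$\rho=L^{-\beta/(2\beta+K)}+(NL/T)^{-\gamma/(2\gamma+P)}.$$

**Theorem 3 (Static effects).** Suppose Assumptions 1–3 hold and $\tau_{it}=\tau_i$.

(a) Let $x\ge4$ satisfy $x\rho\le1$. With $\delta=x\rho$ and $w=\lceil x/\delta^2\rceil$,

$$\frac1N\sum_i\mathbb P\big(A_i\le T,\ |\widehat\tau_i-\tau_i|>8x\rho\big)\le\frac Cx.$$

(b) Even with observed factors and $g_t\equiv0$, every estimator satisfies

$$\sup\frac1N\sum_i\mathbb P\Big(A_i\le T,\ |\widetilde\tau_i-\tau_i|>c\,L^{-\frac\beta{2\beta+K}}(\log L)^{-3/2}\Big)\ge\frac1{16}.$$

The two rates agree up to the logarithm whenever the first term of $\rho$ dominates.

For the last result, let $s_k(M)$ be the $k$th singular value of $M$, and let $e_d^2=(NT)^{-1}\sum_{k>d}s_k(M)^2$.

**Theorem 4 (Polynomial time).** Let $M\in[-1,1]^{N\times T}$ be arbitrary. Suppose Assumptions 2–3 hold with $L\ge T/\Gamma$. Suppose also that the $\varepsilon_{it}$ are independent with sub-Gaussian norm at most $\kappa$. Then, for $0\le h<T$ and $\delta>0$,

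$$R_h(\widehat M^{\rm sp},\delta)\le C_{\Gamma,\kappa}\Big\{\frac{(h+1)d\log T}T+\frac1{\delta^2}\Big(e_d^2+\frac{d\log T}{\min(N,T)}\Big)\Big\}.\tag{3}$$

If, in addition, Assumption 1 holds with $g_t\equiv0$ and $N\ge T$, then for each $\alpha\in(0,1)$ a suitable $d$ gives $R_h(\widehat M^{\rm sp},\delta)\le\alpha$ at

$$\delta=C'\Big\{\Big(\frac{\log T}T\Big)^{\frac\beta{2\beta+K}}+\Big(\frac{(h+1)\log T}T\Big)^{\beta/K}\Big\},\tag{4}$$

where $C'$ depends on $(\alpha,\Gamma,\kappa,\beta,K)$.

By Theorem 2, for small $\alpha$ and $h\le T/2$, no estimator improves on (4) by more than logarithmic factors.

## 3 Discussion of Limitations and Extensions

With an arbitrary factor path, the time-series sample size that matters is $L$, which measures how widely an adoption date is spread. A longer pre-treatment record does not improve the worst case. Event-study imputations at horizons comparable to $L$ need further assumptions, whatever estimator is used.

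The guarantees average over units and adoption dates. They do not cover a named unit at a fixed date, and they give no limiting distribution. Units must be independent given the factors and covariates, which excludes adoption in response to other units' shocks. The estimators of Theorems 1–3 take exponential time. We do not know whether their rates can be reached in polynomial time when $N\ll T$.

Theorem 2 has no logarithmic gap. Such gaps remain in Corollary 1 at $2\beta=K$ and in Theorem 3, whose covariate term we do not claim to be sharp. We report no numerical experiments.

## Appendix A: Proofs

### A.1 Preliminary

Let $\mathcal G_{it}$ be generated by $\mathcal H_{it}$ and by the adoption dates and noise of all units $j<i$. By independence, Assumptions 2–3 hold with $\mathcal G_{it}$ in place of $\mathcal H_{it}$. We use four standard facts.

**(F1)** For $0<\delta\le1$, the ball $\mathcal C(\beta,K)$ has a sup-norm $\delta$-net of log-size at most $C\delta^{-K/\beta}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1).

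**(F2)** There are $a_0,c_0>0$ with the following property. For $0<a\le a_0$, there are points $x_0,x_1,\dots,x_m$, with $m\ge\max\{1,c_0a^{-K/\beta}\}$, such that any values in $[-a,a]$ at $x_1,\dots,x_m$ are taken by some $\phi\in\mathcal C(\beta,K)$ with $\phi(x_0)=0$.

To see this, split the cube into $q^K$ equal subcubes, with $q=\lfloor(a_0/a)^{1/\beta}\rfloor$. Place a rescaled smooth bump inside each, and let $x_0$ be the origin. The Hölder norm is at most $Caq^\beta\le Ca_0$.

**(F3)** Let $\omega$ be a uniform sign, observed through at most $\delta^{-2}$ independent $N(2\delta\omega,1)$ variables. Any estimate of $2\delta\omega$ errs by more than $\delta$ with probability at least $\Phi(-2)$, where $\Phi$ is the normal distribution function. Indeed, a more accurate estimate reveals $\omega$, and the optimal test errs with at least that probability.

**(F4)** A hazard equal to $1/L$ on $n\le L$ dates gives adoption probability $1-(1-1/L)^n\ge n/(2L)$.

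Lemmas 1–3 are stated and proved in Section A.6.

### A.2 Proof of Theorem 1

**Step 1: Denoising.** Order the cells by unit and then by date. For the $k$th cell $(i,t)$, take $\mathcal F_{k-1}=\mathcal G_{it}\vee\sigma(W_{it})$ and $I_k=1-W_{it}$. These $\sigma$-fields increase with $k$. Let $\theta^\star$ be a net element within $\delta$ of $M$. By Assumption 2, Lemma 1 applies with $\sigma^2=1$. Hence the number $b$ of untreated cells with $|Z_{it}-M_{it}|>7\delta$ satisfies

$$\mathbb Eb\le8(1+\delta^{-2})\,\mathcal E(\delta,[T])\le16\,\delta^{-2}\mathcal E(\delta,[T]).$$

**Step 2: Extrapolation.** Let $t=s+h\in S_r$ with $s\ge1$. On $\{A_i\ge s\}$, define $U_{it}$ as the $\nu_r$-median of $\theta_{it}$ after processing the units $j<i$ and the cells $(i,u)$ with $u\in S_r$, $u<t$.

Every such $u$ is at most $t-h-1=s-1$. So these cells are untreated, and

$$D_{is}=\{A_i\ge s,\ |U_{i,s+h}-M_{i,s+h}|>15\delta\}\in\mathcal G_{is}.$$

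If $A_i=s$, then $U_{it}=\widehat M^\delta_{it}$. If $A_i>t$, then $U_{it}$ is the weighted-majority prediction at the untreated cell $(i,t)$. Applying Lemma 2 on each $S_r$ gives, on every sample path,

$$\sum_i\sum_{s\le T-h}\mathbf 1\{D_{is},\,A_i>s+h\}\le4b+4\sum_r\mathcal E(\delta,S_r).$$

**Step 3: Transfer to treated cells.** By Lemma 3,

$$N R_h(\widehat M^\delta,15\delta)=\sum_i\sum_{s\le T-h}\mathbb P(D_{is},A_i=s)\le\frac2L\Big\{4\,\mathbb Eb+4\sum_r\mathcal E(\delta,S_r)\Big\}\le128NB_h(\delta).$$

**Step 4: Combining resolutions.** Let $m$ be the true value at a target cell. Suppose $|\widehat m_j-m|\le15\delta_j$ for all $j\le k$. Then $|\widehat m_j-\widehat m_{j-1}|\le45\delta_j$ for $1\le j\le k$, so $\widetilde m_k=\widehat m_k$ by induction. The later steps move the estimate by at most $45\sum_{j>k}\delta_j\le45\delta_k$. The final error is therefore at most $60\delta_k$. A union bound over $j\le k$ completes the proof. ∎

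### A.3 Proofs of Theorem 2 and Corollary 1

**Step 1: Upper bound.** Members of $\mathcal C(\beta,K)$ satisfy $|\phi(x)-\phi(x')|\le C\|x-x'\|^{\min(\beta,1)}$. We can therefore round each $F_t$ to a grid of log-size $C\log(2/\delta)$ while changing $M$ by at most $\delta/3$. Next replace each $\phi_i$ and $g_t$ by an element of a $(\delta/3)$-net from (F1). Since $\log(2/\delta)\le C\delta^{-P/\gamma}$,

$$\mathcal E(\delta,S)\le C\big(N\delta^{-K/\beta}+|S|\,\delta^{-P/\gamma}\big),\qquad0<\delta\le1.\tag{5}$$

As $\sum_r|S_r|=T$, this gives $B_h\le C\Psi_h$. Each term of $\Psi_h$ is a negative power of $\delta$, so $\sum_{j\le k}\Psi_h(\delta_j)\le C\Psi_h(\delta_k)$.

Given $\delta\le1$, choose $k$ with $60\delta_k\le\delta<120\delta_k$. If $k\le J$ and $h+1\le L/2$, Theorem 1 gives $R_h(\widehat M,\delta)\le C\Psi_h(\delta)$. Otherwise $\delta<60/(NT)$ or $h+1>L/2$. In both cases $\Psi_h(\delta)$ exceeds a positive constant, and $R_h\le1$ suffices. So the upper bound holds for all $\delta\le1$.

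For the lower bounds, take independent $N(0,1)$ noise and adoption dates independent of everything else. Set $\tau_{it}=-M_{it}$, so that treated outcomes carry no information. Choose $\delta_0\le1$ small enough that (F2) applies to both Hölder balls with $a=2\delta$. We bound the supremum below by an average over a prior.

**Step 2: The first term of $\Psi_h$.** Let $g_t\equiv0$, and take $x_0,\dots,x_m$ from (F2). Put

$$D=h+\lceil\delta^{-2}\rceil,\qquad n=\min\{mD,\lfloor L/2\rfloor\}.$$

Then $h+n\le T$. Set $F_{h+u}=x_{\lceil u/D\rceil}$ for $u\in[n]$, and $F_t=x_0$ at all other dates. Let $\phi_i(x_0)=0$ and $\phi_i(x_k)=2\delta\omega_{ik}$, with independent uniform signs $\omega_{ik}$. Give every unit the constant hazard $1/L$.

Suppose $A_i=u\le n$, and let $k=\lceil u/D\rceil$. The target is $2\delta\omega_{ik}$. This sign affects the observed data only at the cells $(i,h+u')$ with $(k-1)D<u'<u-h$. There are at most $D-h-1<\delta^{-2}$ such cells.

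Condition on all adoption dates and all other signs. By (F3) and (F4), the average error share of any estimator is at least

$$\Phi(-2)\,\frac n{2L}\ge c\min\Big\{1,\frac{(h+\delta^{-2})\delta^{-K/\beta}}L\Big\}.$$

**Step 3: The second term of $\Psi_h$.** Let $\phi_i\equiv0$, and take $x_0,\dots,x_m$ from (F2) for $\mathcal C(\gamma,P)$. Put

$$\ell=\lfloor L/2\rfloor,\qquad G=\lfloor T/L\rfloor,\qquad q=\lfloor\delta^{-2}\rfloor.$$

Let $\mathcal T_1,\dots,\mathcal T_G$ be the first $G$ consecutive blocks of $\ell$ dates. Note that $G\ell+h\le T$.

Assign $n=\min\{N,Gmq\}$ units to pairs $(b,k)\in[G]\times[m]$, with at most $q$ units per pair. A unit assigned to $(b,k)$ has hazard $1/L$ on $\mathcal T_b$ and zero elsewhere. Its covariate is $x_k$ when $t-h\in\mathcal T_b$, and $x_0$ otherwise. The remaining units have covariate $x_0$ and constant hazard $1/L$. Let $g_t(x_0)=0$ and $g_t(x_k)=2\delta\omega_{tk}$, with independent uniform signs.

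By (F4), each assigned unit adopts with probability at least $1/6$. Its target is then $2\delta\omega_{tk}$ with $t=A_i+h$, and this sign affects at most $q$ observed cells. By (F3), the average error share is at least

$$\Phi(-2)\,\frac n{6N}\ge c\min\Big\{1,\frac{T\delta^{-2-P/\gamma}}{NL}\Big\}.$$

Both constructions use a fixed factor path, which may be revealed to the estimator. Taking the larger of the two bounds proves Theorem 2. ∎

**Proof of Corollary 1.** The errors of $\widehat M$ are at most 2, and $R_h(\widehat M,\delta)\le R_h(\widehat M,1)$ for $\delta\ge1$. Bound $\min\{1,\Psi_h\}$ by the sum of its three power terms, each truncated at 1. For $0<a\le1$,

$$\int_0^2\delta\min\{1,a\delta^{-p}\}\,d\delta\lesssim\begin{cases}a^{2/p},&p>2,\\ a\log(2/a),&p=2,\\ a,&p<2.\end{cases}$$

The upper bound follows by taking $(a,p)$ equal to $(1/L,\,2+K/\beta)$, $(T/(NL),\,2+P/\gamma)$ and $(h/L,\,K/\beta)$. If some $a$ exceeds 1, the bound is trivial.

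For the lower bound, use $\mathrm{MSE}_h\ge\delta^2R_h(\cdot,\delta)$. Apply Theorem 2 at $\delta=\delta_0\min\{1,a^{1/p}\}$ for each pair with $a>0$, and also at $\delta=\delta_0$. ∎

### A.4 Proof of Theorem 3

**Part (a).** Since $\rho\ge L^{-1/2}$ and $x\ge4$, we have $\delta\ge2/\sqrt L$ and $x/\delta^2\le L/x$. Hence $w\le\lceil L/4\rceil\le L/2$.

Fix a residue class. For its $k$th window $(i,s)$, put $I_k=\mathbf 1\{A_i\ge s+w\}$ and $\mathcal F_{k-1}=\mathcal G_{is}\vee\sigma(I_k)$. The windows of a unit are disjoint, so these $\sigma$-fields increase.

Survival through a window may depend on the noise inside it, so we bound the resulting bias. Given $\mathcal G_{is}$, the mean $\bar\varepsilon_{is}$ is centered and has second moment at most $1/w$. On $\{A_i\ge s\}$,

$$\pi:=\mathbb P(I_k=1\mid\mathcal G_{is})\ge1-w/L\ge\tfrac12.$$

By Cauchy–Schwarz, on $\{I_k=1\}$,

$$\big|\mathbb E[\bar\varepsilon_{is}\mid\mathcal F_{k-1}]\big|=\frac{\big|\mathbb E[\bar\varepsilon_{is}(1-I_k)\mid\mathcal G_{is}]\big|}\pi\le2\sqrt{\frac1w\cdot\frac wL}\le\delta,\qquad\mathbb E[\bar\varepsilon_{is}^2\mid\mathcal F_{k-1}]\le\frac2w.$$

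A net element within $\delta$ of $M$ also has window means within $\delta$. So Lemma 1 applies with $\sigma^2=2/w$. Summing over the $w$ residue classes, the expected number of untreated windows with $|\widehat v_{is}-\bar M_{is}|>7\delta$ is at most $8(w+2\delta^{-2})\mathcal E(\delta,[T])$.

The prediction $\widehat v_{is}$ is $\mathcal G_{is}$-measurable. Lemma 3 with $h=w-1$, together with (5), gives

$$\frac1N\sum_i\mathbb P\big(A_i\le T-w+1,\ |\widehat v_{i,A_i}-\bar M_{i,A_i}|>7\delta\big)\le\frac{16(w+2\delta^{-2})\mathcal E(\delta,[T])}{NL}\le Cx\,\Psi_0(x\rho)\le\frac Cx.$$

Here we used $w\le2x/\delta^2$ and $\Psi_0(x\rho)\le2x^{-2}$.

Given $A_i=s\le T-w+1$, Assumption 2 and Chebyshev's inequality show that $|\bar\varepsilon_{is}|>\delta$ has probability at most $1/(w\delta^2)\le1/x$. Also $\mathbb P(T-w+1<A_i\le T)\le(w-1)/L\le1/x$. For a treated unit outside these three events,

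$$|\widehat\tau_i-\tau_i|\le|\bar M_{i,A_i}-\widehat v_{i,A_i}|+|\bar\varepsilon_{i,A_i}|\le8\delta.$$

**Part (b).** Treated outcomes are now informative, so the prior must hide a step at any adoption date. We borrow the dyadic construction used for private counting by Dwork et al. (2010).

Let $\delta=cL^{-\beta/(2\beta+K)}(\log L)^{-3/2}$. Let $m=2^\ell$ be the largest power of two not exceeding $L^{K/(2\beta+K)}$. Put $D=\lfloor L/m\rfloor$ and $b=2\pi\sqrt{\ell+1}$. For small $c$, (F2) with $a=3\delta(\ell+1)b$ supplies at least $m$ points $x_1,\dots,x_m$.

Set $F_t=x_{\min\{\lceil t/D\rceil,m\}}$. Use standard Gaussian noise and independent adoption with hazard $1/L$. Independently for each unit, draw $\tau_i$ uniformly from $\{0,3\delta\}$ and set

$$\phi_i(x_k)=3\delta\sum_{I\ni k}z_I.$$

The sum runs over dyadic subintervals of $[m]$. The $z_I$ are independent with density $p(z)=b^{-1}\cos^2(\pi z/(2b))$ on $[-b,b]$. These values of $\phi_i$ are bounded by $a$, so they are admissible.

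Condition on $A_i=s\le mD$, and let $k=\lceil s/D\rceil$. The set $\{k,\dots,m\}$ is a disjoint union of at most $\ell+1$ dyadic intervals. Let $\phi_i^+$ be obtained by adding 1 to the corresponding $z_I$. Under $\tau_i=3\delta$, the mean of $Y_{it}$ is

$$\phi_i(F_t)+3\delta\mathbf 1\{t\ge s\}=\phi_i^+(F_t)-3\delta\mathbf 1\{(k-1)D<t<s\}.$$

We compare the law of row $i$ with its law under $\tau_i=0$ in two steps.

- Removing the last term is a Gaussian shift of norm at most $3\delta\sqrt D$. Since $D\le2L^{2\beta/(2\beta+K)}$, it changes the law by at most $\frac32\delta\sqrt D\le\frac14$ in total variation, for small $c$.
- We have $\|\sqrt p-\sqrt{p(\cdot-1)}\|_2\le\|(\sqrt p)'\|_2=\pi/(2b)$. Squared Hellinger distance is subadditive over products. So replacing $\phi_i^+$ by $\phi_i$ changes the law by at most $\sqrt{\ell+1}\,\pi/(2b)=\frac14$.

The two laws are thus within $\frac12$ in total variation, and the other rows are independent of row $i$ and $\tau_i$. Any estimator therefore errs by more than $\delta$ with conditional probability at least $\frac14$. Finally $L/2\le mD\le L$, so $\mathbb P(A_i\le mD)\ge\frac14$ by (F4). ∎

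### A.5 Proof of Theorem 4

**Step 1: The estimated subspace.** Fix one fold. Let $S$ be its set of never-treated units, and let $\Pi$ project onto the $2d$ singular vectors computed from it. Write $M_i\in\mathbb R^T$ for row $i$ of $M$. The events $\{i\in S\}$ are independent, with probabilities at least $\frac12(1-1/L)^T\ge p:=\frac12e^{-2\Gamma}$.

Let $Z_i=\mathbf 1\{i\in S\}M_iM_i^\top/T$. Then $0\preceq Z_i\preceq I$, so

$$\log\mathbb Ee^{-Z_i}\preceq\mathbb Ee^{-Z_i}-I\preceq-\tfrac12\mathbb EZ_i.$$

For independent symmetric matrices $\Xi_k$, Tropp (2012, Lemma 3.4) states that $\mathbb E\operatorname{tr}\exp(\sum_k\Xi_k)\le\operatorname{tr}\exp(\sum_k\log\mathbb Ee^{\Xi_k})$. Apply it to the matrices $-Z_i$ and the constant matrix $\frac12\sum_i\mathbb EZ_i$. This gives $\mathbb E\operatorname{tr}\exp\{\sum_i(\frac12\mathbb EZ_i-Z_i)\}\le T$. By Jensen's inequality,

$$\Lambda:=\lambda_{\max}\big(\tfrac p2M^\top M-M_S^\top M_S\big)\quad\text{satisfies}\quad\mathbb E\Lambda\le T\log T.$$

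Let $\|\varepsilon\|$ be the operator norm of the full noise matrix. It dominates the norm of every submatrix, however selected, and $\mathbb E\|\varepsilon\|^2\le C_\kappa(N+T)$ (Vershynin, 2018, Theorem 4.4.5). For a unit vector $v$ with $\Pi v=0$, Weyl's inequality gives

$$\|M_Sv\|\le s_{2d+1}(Y_S)+\|\varepsilon\|\le s_{2d+1}(M)+2\|\varepsilon\|.$$

Therefore, if $2d<T$,

$$\tfrac p2\|M(I-\Pi)\|^2\le\big(s_{2d+1}(M)+2\|\varepsilon\|\big)^2+\Lambda.$$

Splitting $M$ along its top $d$ left singular vectors gives $\|M(I-\Pi)\|_F^2\le d\|M(I-\Pi)\|^2+NTe_d^2$. Also $d\,s_{2d+1}(M)^2\le NTe_d^2$. Hence

$$\frac{\mathbb E\|M(I-\Pi)\|_F^2}{NT}\le C_{\Gamma,\kappa}\Big(e_d^2+\frac{d\log T}{\min(N,T)}\Big).\tag{6}$$

If $2d=T$, then $\Pi=I$ and (6) is trivial.

**Step 2: Stable dates.** Condition on the fold assignment and on this fold's data. Fix a unit $i$ in the other fold. We use determinant doubling (Abbasi-Yadkori, Pál and Szepesvári, 2011).

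Put $\ell=\log(\det V_{T+1}/\det V_1)=2d\log(1+T)$. Call $s\le T-h$ *stable* if $\det V_{s+h+1}\le2\det V_s$. The logarithms of these determinant ratios sum to at most $(h+1)\ell$. So at most $2(h+1)\ell$ dates are unstable. Let

$$q_t=x_t^\top V_{t+1}^{-1}x_t=1-\frac{\det V_t}{\det V_{t+1}}\le\log\frac{\det V_{t+1}}{\det V_t}.$$

For stable $s$ and $t=s+h$, we have $V_{t+1}\preceq2V_s$, and hence $x_t^\top V_s^{-1}x_t\le2q_t$. Define

$$\widehat m_s=x_{s+h}^\top V_s^{-1}\sum_{u<s}x_u(M_{iu}+\varepsilon_{iu}).$$

Its variance is at most $x_t^\top V_s^{-1}x_t$. The variances at stable dates therefore sum to at most $2\ell$.

**Step 3: Bias.** We track increments of the ridge objective, as in Zhdanov and Kalnishkan (2010). Let

$$O_s(\theta)=T^{-1}\|\theta\|^2+\sum_{u<s}(M_{iu}-x_u^\top\theta)^2.$$

Denote its minimizer by $\theta_s$ and its minimum by $O_s^\star$, and put $\Delta_u=O_{u+1}^\star-O_u^\star\ge0$. For $t=s+h$,

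$$(M_{it}-x_t^\top\theta_{t+1})^2=O_{t+1}^\star-O_t(\theta_{t+1})\le\Delta_t,$$

$$(\theta_{t+1}-\theta_s)^\top V_s(\theta_{t+1}-\theta_s)=O_s(\theta_{t+1})-O_s^\star\le\sum_{u=s}^t\Delta_u.$$

So at a stable date the bias $b_s=M_{it}-x_t^\top\theta_s$ satisfies

$$b_s^2\le2\Delta_{s+h}+4q_{s+h}\sum_{u=s}^{s+h}\Delta_u.$$

Fix $u$, and let $s'$ be the largest stable date in $[u-h,u]$, if there is one. For every stable $s$ in that interval, $s+h\in[s',s'+h]$. The corresponding $q_{s+h}$ therefore sum to at most $\log2$. It follows that

$$\sum_{s\text{ stable}}b_s^2\le(2+4\log2)\,O_{T+1}^\star\le5\big(\|(I-\Pi)M_i\|^2+1\big).$$

The last inequality evaluates $O_{T+1}$ at $\theta=\sum_ux_uM_{iu}$, which has $\|\theta\|^2\le T$.

**Step 4: Conclusion.** The variable $\widehat m_s$ is $\mathcal H_{is}$-measurable under our conditioning, and clipping cannot increase its error. By Assumption 3 and Markov's inequality, the conditional error probability of unit $i$ is at most

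$$\frac1L\sum_{s\le T-h}\mathbb P\big(|\widehat m_s-M_{i,s+h}|>\delta\big)\le\frac1L\Big\{2(h+1)\ell+\frac{2\ell+5+5\|(I-\Pi)M_i\|^2}{\delta^2}\Big\}.$$

Averaging over units and applying (6) to both folds gives (3).

For (4), approximate every $\phi_i$ by piecewise Taylor polynomials on a common grid. This gives $e_d^2\le Cd^{-2\beta/K}$. Take

$$d=\Big\lfloor\alpha'\min\Big\{\Big(\frac T{\log T}\Big)^{K/(2\beta+K)},\ \frac T{(h+1)\log T}\Big\}\Big\rfloor,$$

with $\alpha'$ small enough that $d\le T/2$ and the first term of (3) is at most $\alpha/2$. If $d\ge1$, a large enough $C'$ makes the second term at most $\alpha/2$. If the formula gives $d=0$, a large enough $C'$ makes $\delta\ge2$, and any admissible $d$ works. ∎

### A.6 Technical Lemmas

**Lemma 1.** Let $(\mathcal F_k)$ be a filtration and $\Theta$ a finite set. In round $k\le n$, let $I_k\in\{0,1\}$ be $\mathcal F_{k-1}$-measurable, let $I_ky_k$ be $\mathcal F_k$-measurable, and let $v_k(\theta)$ be fixed numbers. Suppose some $\theta^\star\in\Theta$ satisfies, on $\{I_k=1\}$,

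$$\big|\mathbb E[y_k\mid\mathcal F_{k-1}]-v_k(\theta^\star)\big|\le2\delta,\qquad\operatorname{Var}(y_k\mid\mathcal F_{k-1})\le\sigma^2.$$

Start from a probability vector $\mu_1$, and apply (2) in the rounds with $I_k=1$. Let $\widehat v_k$ be a median of $v_k(\theta)$ under the weights $\mu_k$ held before round $k$. Then

$$\mathbb E\sum_kI_k\mathbf 1\{|\widehat v_k-v_k(\theta^\star)|>6\delta\}\le8\Big(1+\frac{\sigma^2}{\delta^2}\Big)\log\frac1{\mu_1(\theta^\star)}.$$

*Proof.* Let $f(x)=\log(1+\chi(x))$. This function is nondecreasing, and $f(x)\ge x-x^2$ for all real $x$. For $|x|\le\frac12$ the inequality is standard. For $x>\frac12$ use $\log\frac32>\frac14$, and for $x<-\frac12$ use $\log\frac12>-\frac34$.

Fix a round with $I_k=1$. Write $v^\star=v_k(\theta^\star)$, and take $v'$ with $|v^\star-v'|>6\delta$. The variable $\mathrm{sgn}(v^\star-v')\{y_k-(v^\star+v')/2\}$ has conditional mean at least $3\delta-2\delta=\delta$. Let $\zeta$ be its centered part. Then

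$$\mathbb E\big[\log\{1+\psi(v^\star,v',y_k)\}\mid\mathcal F_{k-1}\big]\ge\mathbb E\big[f(\eta\delta+\eta\zeta)\mid\mathcal F_{k-1}\big]\ge\eta\delta-\eta^2(\delta^2+\sigma^2)=\frac{\delta^2}{4(\delta^2+\sigma^2)}.$$

For all other $v'$, $\psi$ vanishes. Let $p_k=\mu_k\{\theta:|v_k(\theta)-v^\star|>6\delta\}$. Concavity of the logarithm in (2) gives

$$\mathbb E\big[\log\mu_{k+1}(\theta^\star)-\log\mu_k(\theta^\star)\mid\mathcal F_{k-1}\big]\ge\frac{\delta^2}{4(\delta^2+\sigma^2)}\,I_kp_k.$$

Sum over $k$ and use $\mu_{n+1}(\theta^\star)\le1$. The claim follows because $|\widehat v_k-v^\star|>6\delta$ forces $p_k\ge\frac12$. ∎

**Lemma 2 (Weighted majority).** Let $\nu$ be a probability vector on a finite set. In round $k$, predict a weighted median $\widehat v_k$ of the values $v_k(\theta)$ and receive a label $z_k$. Then halve the weight of each $\theta$ with $|v_k(\theta)-z_k|>8\delta$. Suppose $|v_k(\theta^\star)-m_k|\le\delta$ for all $k$, and let $b=\#\{k:|z_k-m_k|>7\delta\}$. Then

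$$\#\{k:|\widehat v_k-m_k|>15\delta\}\le4b+4\log\frac1{\nu(\theta^\star)}.$$

*Proof.* Let $a$ count the rounds with $|\widehat v_k-z_k|>8\delta$. In each of them, at least half of the total weight is halved. The weight of $\theta^\star$ is halved at most $b$ times. Hence $2^{-b}\nu(\theta^\star)\le(3/4)^a$, which gives $a\le3b+4\log(1/\nu(\theta^\star))$. Every round with error above $15\delta$ is counted by $a$ or by $b$. ∎

**Lemma 3.** Suppose Assumptions 2–3 hold, $h+1\le L/2$ and $s+h\le T$. For every $D\in\mathcal G_{is}$ with $D\subset\{A_i\ge s\}$,

$$\mathbb P(D,\,A_i=s)\le\frac2L\,\mathbb P(D,\,A_i>s+h).$$

*Proof.* The hazard bound gives $\mathbb P(D,A_i=s)\le\mathbb P(D)/L$. Applying it successively at the dates $s,\dots,s+h$ gives

$$\mathbb P(D,\,A_i>s+h)\ge(1-1/L)^{h+1}\,\mathbb P(D)\ge\tfrac12\,\mathbb P(D).$$

Combining the two inequalities proves the claim. ∎
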